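# A short proof of finiteness for conical algorithms with ω-subdivisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a concave function with bounded upper level sets over a full-dimensional polytope. Locatelli proved that the conical algorithm using only ω-subdivisions stops with an ε-optimal solution for every ε > 0. He also proved that it converges for ε = 0 if the vertices are nondegenerate and a cone with the largest subproblem value is always selected. We give a short, self-contained proof of both results. It consists of one linear inequality, checked on the generators of a cone and then summed. No duality is used, and for ε > 0 neither nondegeneracy nor a particular selection rule is needed.

**Key words.** concave minimization – conical algorithms – ω-subdivisions – exact penalty

## 1. Introduction

Let $P\subset\mathbb R^n$ be a full-dimensional polytope, and let $f:\mathbb R^n\to\mathbb R$ be a concave, hence continuous, function whose upper level sets $\{x: f(x)\ge\gamma\}$ are all bounded. The problem is to find a point of $P$ attaining

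$$f^*=\min_{x\in P}f(x).$$

Concavity ensures that some vertex is optimal, but there may be many local minima which are not global.

Conical algorithms, which go back to Tuy [10], cover $P$ by cones and solve one linear program for each cone (see [1] for a general account). In an ω-subdivision, a cone is split along the ray through the solution of its linear program. Locatelli [6, Theorems 4 and 5] showed that this strategy alone gives finiteness for a tolerance $\varepsilon>0$. He also obtained convergence for $\varepsilon=0$, assuming nondegenerate vertices and the usual selection rule. Our purpose is to prove these two theorems, under the same assumptions, by a much shorter argument.

Sect. 2 recalls the algorithm and discusses the earlier proofs. Sect. 3 states the results and derives finiteness from a single property of nested cones. That property and the case $\varepsilon=0$ are proved in the appendix.

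## 2. Description of the conical algorithm

For a nonsingular $n\times n$ matrix $Q$, and $e=(1,\dots,1)$, put

$$C(Q)=\{Q\lambda:\lambda\ge0\},\qquad \ell_Q(x)=eQ^{-1}x .$$

A cone is always recorded together with its matrix. The linear function $\ell_Q$ equals 1 at every column of $Q$. Hence, for any linear function $h$,

$$h\ge1\text{ at the columns of }Q\quad\Longrightarrow\quad h\ge\ell_Q\text{ on }C(Q).\tag{1}$$

For $x\ne0$ and $\gamma\le f(0)$, let $\operatorname{ext}[x;\gamma]=\pi x$, where $\pi\ge0$ is the largest number with $f(\pi x)\ge\gamma$.

Given $\varepsilon\ge0$ and $\bar x\in P$, the algorithm of [6] with ω-subdivisions runs as follows.

**Phase I.** By a local search from $\bar x$, find a vertex $\bar v$ of $P$ which satisfies $f(\bar v)\le f(\bar x)$ and has no better adjacent vertex. Put $\tau=f(\bar v)$ and $\gamma=\tau-\varepsilon$, and take $\bar v$ as the origin. Choose a nonsingular $Q_0$ such that $P\subset C(Q_0)$ and $f=\gamma$ at the columns of $Q_0$. Put $\mathcal M=\mathcal P=\{C(Q_0)\}$.

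**Phase II.**

1. For each $C(Q)\in\mathcal P$ compute
$$\mu(Q)=\max\{\ell_Q(x):x\in P\cap C(Q)\}$$
and a maximizer $\omega(Q)$.
2. If one of these points has $f(\omega(Q))<\tau$, restart Phase I from it.
3. Discard the cones of $\mathcal M$ with $\mu(Q)\le1$, and let $\mathcal R$ consist of the others.
4. If $\mathcal R$ is empty, stop and return $\bar v$.
5. Pick any $C(Q^*)\in\mathcal R$.
6. Write $q^*=\operatorname{ext}[\omega(Q^*);\gamma]$ as $Q^*\eta$. For each $i$ with $\eta_i>0$, form a *child* of $C(Q^*)$ by replacing column $i$ of $Q^*$ with $q^*$.
7. Let $\mathcal P$ be the set of children, put $\mathcal M=(\mathcal R\setminus\{C(Q^*)\})\cup\mathcal P$, and repeat from Step 1.

For $\varepsilon>0$ a matrix $Q_0$ always exists: $n$ independent constraints active at $\bar v$ define a cone containing $P$, and $f$ takes the value $\gamma<f(0)$ on each of its edges. For $\varepsilon=0$ it exists if $\bar v$ is nondegenerate, since one can take the columns $\operatorname{ext}[v;\tau]$ for the $n$ vertices $v$ adjacent to $\bar v$.

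We need two standard facts. First, the children cover their parent. Indeed, if $x=Q^*\lambda$ with $\lambda\ge0$, and $t=\min\{\lambda_j/\eta_j:\eta_j>0\}$ is attained at $j=i$, then $x=tq^*+Q^*(\lambda-t\eta)$ lies in child $i$. So at Step 4 the cones of $\mathcal R$ and the discarded cones cover $P$. Second, if $C(Q)$ is any of these cones, a point $x\in C(Q)$ with $\ell_Q(x)\le1$ is a convex combination of $0$ and the columns of $Q$, so $f(x)\ge\gamma$. Together these facts show that, at Step 4,

$$f(x/\bar\mu)\ge\gamma\quad\text{for all }x\in P,\qquad\text{where }\ \bar\mu=\max\bigl(\{1\}\cup\{\mu(Q):C(Q)\in\mathcal R\}\bigr).\tag{2}$$

The usual rule in Step 5, which we need only for $\varepsilon=0$, is to pick a cone with

$$\mu(Q^*)=\max\{\mu(Q):C(Q)\in\mathcal R\}.\tag{3}$$

Convergence was first established for bisections [9], and then for mixtures of bisections and ω-subdivisions [11]. For pure ω-subdivisions we know of three approaches.

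- Jaumard and Meyer [4] associate with the hyperplane of each subproblem a second hyperplane, which supports the whole of $P$. Their simplified proof [3], which covers quasiconcave functions, also rests on auxiliary hyperplanes and on an associated simplicial lower bound. As noted in [6], these results assume that $P$ has a nondegenerate vertex.
- Locatelli [6] allows degenerate vertices when $\varepsilon>0$. He shows that some generators of a nested sequence of cones become fixed and that the others approach the cone they span. He then concludes by an asymptotic error estimate.
- Ishihama and Kuno [2], [5] introduce a weakened nondegeneracy condition for sequences of nested cones, called pseudo-nonsingularity, and derive convergence through it.

The proof below needs no auxiliary supporting hyperplanes, no regularity property of the sequence of cones and no asymptotic estimate. Its central step does not even extract a convergent subsequence. This is the sense in which it is simpler. For [2]–[5], the comparison concerns the methods as summarized by their authors and in [6].

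Several ingredients are taken from [6] and reproved here. They are the monotonicity (5), the distinction between fixed and changing generators, the comparison with the cone of the fixed ones, and the use of uniform continuity when $\varepsilon>0$. We also use the classical idea that a large linear penalty on a polytope is exact (compare [7], [8]). What is new, to our knowledge, is inequality (7) and its summation. They replace Corollary 1, Theorems 2 and 3 and Lemmas 1–4 of [6].

## 3. The main idea of the proof

By a *nested sequence* we mean a sequence of cones $C_k=C(Q_k)$, $k=1,2,\dots$, generated in one execution of Phase II, each a child of the preceding one. Suppose that such a sequence is infinite, and write

$$\ell_k=\ell_{Q_k},\qquad\mu_k=\mu(Q_k),\qquad\omega_k=\omega(Q_k),\qquad q_k^*=\operatorname{ext}[\omega_k;\gamma].$$

Thus $q_k^*$ is the new column of $Q_{k+1}$. Every $C_k$ has passed Steps 2 and 3, so $f(\omega_k)\ge\tau\ge\gamma$ and $\mu_k>1$. Therefore

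$$\omega_k=\theta_kq_k^*\qquad\text{with}\qquad0<\theta_k\le1<\mu_k.\tag{4}$$

The function $\ell_k$ equals $\mu_k/\theta_k>1$ at the new column of $Q_{k+1}$ and equals 1 at the others. By (1), $\ell_k\ge\ell_{k+1}$ on $C_{k+1}$. Since the cones are nested,

$$\ell_j\ge\ell_k\ \text{ on }C_k\qquad\text{for all }j\le k.\tag{5}$$

The $k$-th subdivision lowers the objective at $\omega_k$ from $\ell_k(\omega_k)=\mu_k$ to $\ell_{k+1}(\omega_k)=\theta_k$. Both results follow from the fact that this decrease cannot stay away from zero.

**Theorem 1.** *For any $\varepsilon\ge0$ and any selection rule, every infinite nested sequence satisfies*
$$\inf_k\,(\mu_k-\theta_k)=0 .$$

The proof is in Appendix A, and its idea is the following. Let $W$ be the cone spanned by the generators that are eventually never replaced. If the decrease stayed away from zero, each round of replacements of the other generators would lower the objective by at least one and the same linear penalty, which vanishes on $W$ and is positive on the rest of the cone. After enough rounds the accumulated penalty would force $\omega_k$ into $W$. The next subdivision would then have to replace a generator of $W$.

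Finiteness, which is Theorem 4 of [6], now follows quickly.

**Theorem 2.** *For any $\varepsilon>0$ and any selection rule, the algorithm stops after finitely many iterations and returns a vertex $\bar v$ with $f(\bar v)\le f^*+\varepsilon$.*

*Proof.* Each restart yields a vertex with a strictly smaller value of $f$, so Phase II is entered finitely often. Suppose that one execution of Phase II is infinite. Its cones form an infinite tree in which every node has at most $n$ children, so by König's lemma there is an infinite nested sequence.

Since $f$ is uniformly continuous on bounded sets, there is $\delta\in(0,1)$ such that

$$f\bigl(x/(1-\delta)\bigr)\ge f(x)-\varepsilon\qquad\text{for all }x\in P.$$

For $x=\omega_k$ the right side is at least $\gamma$, so $\theta_k\le1-\delta$ by the definition of $q_k^*$. Hence $\mu_k-\theta_k>\delta$ for all $k$, contrary to Theorem 1.

The algorithm therefore stops at Step 4 with $\mathcal R$ empty. Then (2) holds with $\bar\mu=1$ and gives $f^*\ge\gamma=f(\bar v)-\varepsilon$. □

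The last result contains Theorem 5 of [6]. It is proved in Appendix B.

**Theorem 3.** *Let $\varepsilon=0$, let rule (3) be used, and assume that $Q_0$ exists at each execution of Phase I, as it does when all vertices of $P$ are nondegenerate. Then every infinite nested sequence satisfies*
$$\mu_k\downarrow1\qquad\text{and}\qquad\tau=f^*.$$
*Whether or not the algorithm stops, $\bar v$ is a global minimizer after finitely many iterations.*

Concavity enters the proofs only through the continuity of $f$ and the convexity of its upper level sets. They therefore apply unchanged to continuous quasiconcave functions with bounded upper level sets.

## Appendix A. Proof of Theorem 1

By (4) the infimum is nonnegative. Suppose that $\mu_k-\theta_k\ge\delta>0$ for all $k$.

Call a column position *changing* if it is replaced infinitely often along the sequence, and *fixed* otherwise. Choose $K$ so that no fixed position is replaced from $Q_K$ onwards. Let $W$ be the cone spanned by the fixed columns of $Q_K$, with $W=\{0\}$ if there are none. For all $k\ge K$,

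$$W\subset C_k,\qquad\ell_k=\ell_K\text{ on }W,\qquad\omega_k\notin W.\tag{6}$$

The last assertion holds because, by Step 6, $\omega_k$ has a positive coefficient on the column of $Q_k$ that is replaced, and this column is a changing one.

Let $\varphi(x)$ be the sum of the changing coordinates of $Q_K^{-1}x$, multiplied by a positive constant small enough that $\varphi\le\delta$ on $P$. This linear function is zero on $W$ and positive on $C_K\setminus W$.

*Each round lowers the objective by $\varphi$.* Given $j\ge K$, take $k>j$ so large that every changing position is replaced at least once between $Q_j$ and $Q_k$. We claim that

$$\ell_k\le\ell_j-\varphi\quad\text{on }C_k.\tag{7}$$

By (1) it suffices to check that $\ell_j-\varphi\ge1$ at the columns of $Q_k$. At a fixed column the value is 1. A changing column equals $q_i^*=\omega_i/\theta_i$ for some $i$ with $j\le i<k$, and there, by (5), the value is

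$$\frac{\ell_j(\omega_i)-\varphi(\omega_i)}{\theta_i}\ \ge\ \frac{\mu_i-\delta}{\theta_i}\ \ge\ 1 .$$

*Enough rounds force $\omega_k$ into $W$.* The polytope $P\cap C_K$ has finitely many vertices, so there is a positive integer $s$ for which

$$h=\ell_K-s\varphi$$

is negative at all of its vertices outside $W$. The polytope contains the origin, where $h=0$. Hence every vertex maximizing $h$ over $P\cap C_K$ lies in $W$, and by convexity so does every maximizer. Let $v$ be one of them.

Summing (7) over $s$ consecutive rounds, starting at $K$, gives an index $k>K$ with $\ell_k\le h$ on $C_k$. By (6), $v\in P\cap C_k$ and $h(v)=\ell_k(v)$. The optimality of $\omega_k$ now yields

$$h(v)=\ell_k(v)\le\ell_k(\omega_k)\le h(\omega_k).$$

Thus $\omega_k$ also maximizes $h$ over $P\cap C_K$. So $\omega_k\in W$, contrary to (6). □

## Appendix B. Proof of Theorem 3

Consider an infinite nested sequence. By (5),

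$$\mu_{k+1}=\ell_{k+1}(\omega_{k+1})\le\ell_k(\omega_{k+1})\le\mu_k .$$

By (4), $0<\mu_k-1\le\mu_k-\theta_k$. Theorem 1 therefore gives $\mu_k\downarrow1$.

At the iteration in which rule (3) selects $C_k$, we have $\bar\mu=\mu_k$ in (2). Hence $f(x/\mu_k)\ge\gamma=\tau$ for all $x\in P$ and all $k$. Letting $k\to\infty$ gives $f\ge\tau$ on $P$, that is, $\tau=f^*$.

Finally, there are finitely many restarts, as in the proof of Theorem 2. If the last execution of Phase II stops, (2) with $\bar\mu=1$ gives $\tau=f^*$. If it does not stop, it contains an infinite nested sequence by König's lemma, and again $\tau=f^*$. □
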